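# Which Enmities Make Individual Rationality Hard? Dichotomies for Size-Constrained Hedonic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study *individually rational* partitions in friend-oriented hedonic games where the number of coalitions is prescribed and each coalition has its own size bounds. We ask which enmity graphs make existence easy to decide when friendships are unrestricted. We consider all classes of enmity graphs that are closed under deleting vertices and adding isolated ones.

If relations may be asymmetric, the problem is in P when the class bounds the number of agents who have an enemy. For every other class it is NP-complete, already for two coalitions of fixed sizes. For symmetric relations, we give an $n^{2p+O(1)}$-time algorithm, where $p$ counts only the agents with at least *two* enemies. Under the Exponential Time Hypothesis, the exponent must be linear in $p$. If a class does not bound $p$, the symmetric problem becomes NP-complete once a single extra enmity is allowed. The extra enmity is not needed if the class is closed under deleting edges.

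When only the number of coalitions is prescribed, or sizes must be balanced, we show that some class has intermediate complexity unless P = NP. With only the number prescribed, we classify the symmetric problem on classes that are also closed under disjoint union. We also solve its asymmetric case with at most one enemy per agent in polynomial time, correcting an earlier hardness claim.

## 1 Introduction

Suppose that a school has to divide a year group into classes. Rooms and staffing dictate how many classes there are and how large each may be. Some pupils have fallen out, and the school promises that nobody will share a class with someone they dislike unless a friend is there as well. Friendships are plentiful and follow no particular pattern. Quarrels are rarer, and one may hope that their structure makes it easy to tell whether the promise can be kept. Which structures do?

This is a question about *hedonic games* [4] with *friends*, *enemies*, and *neutrals* [3,13]. Under friend-oriented preferences, the promise is precisely *individual rationality* (IR): nobody would rather be alone. Schierreich and Schlotter [15] studied it under four constraints. One prescribes only the number $k$ of coalitions. The others also ask for balanced sizes (BSC), fixed sizes (FSC), or sizes within individual bounds (SCC).

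They examined a range of parameters and drew two conclusions: the enmities determine the complexity, and symmetry of the relations helps. We turn both conclusions into classification theorems.

### 1.1 Our Contribution

Call a class of enmity graphs *hereditary* if it is closed under deleting vertices and adding isolated vertices. Let $\xi_1$ be the number of agents with at least one enemy, and $\xi_2$ the number with at least two. Table 1 gives an overview.

**Table 1.** Our classifications, assuming P ≠ NP. Where a condition is given, the problem is in P if it holds and NP-complete for $k=2$ otherwise.

| Relations | Hereditary classes | FSC and SCC | Only $k$ prescribed | BSC |
|---|---|---|---|---|
| arbitrary | all | $\xi_1$ bounded (Thm. 3) | no dichotomy (Thm. 6) | no dichotomy (Thm. 6) |
| symmetric | closed under edge deletion | $\xi_2$ bounded (Thm. 4) | no dichotomy (Thm. 6) | no dichotomy (Thm. 6) |
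| symmetric | closed under disjoint union | $\xi_2$ bounded (Thm. 4) | all bipartite, or all trivially perfect (Thm. 7) | not classified |

Our main results are the dichotomies for FSC and SCC. They show that symmetry is worth one enemy per agent. For the remaining hereditary classes with unbounded $\xi_2$, the symmetric problem is NP-complete once a single enmity may be added. This qualification cannot be dropped (Proposition 2).

The tractable side rests on an $n^{2\xi_2+O(1)}$-time algorithm for symmetric games with any number of coalitions and any size bounds (Theorem 1). Its key ingredient is that the sizes available to a crowded coalition form an interval, up to parity and two exceptional values. The linear dependence of the exponent on $\xi_2$ is necessary under the Exponential Time Hypothesis, or ETH (Theorem 2).

These results also settle the eleven open entries of [15, Table 1] in the rows that bound the number of enemies per agent or the vertex cover number of the enmity graph. For symmetric games:

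- With at most one enemy per agent, all variants are in P (Theorem 1).
- With at most two enemies per agent, all variants are NP-complete (Theorem 5).
- With enmity vertex cover number two, BSC, FSC, and SCC are NP-complete (Lemma 8).

We correct one further entry. If only $k$ is prescribed and everyone has at most one enemy, the problem is in P even without symmetry (Theorem 8). It contains the even directed cycle problem as a special case.

### 1.2 Related Work

Hedonic games with a prescribed number of coalitions go back to Sless *et al.* [17], and games with fixed sizes to Bilò *et al.* [1]. Fioravantes *et al.* [7] studied IR under individual size bounds for additively separable and fractional preferences.

The closest work is [15]. It solves symmetric SCC when the enmities form a star, and the symmetric balanced and $k$-coalition variants when they form a matching. Theorem 1 contains both cases. We borrow three ideas from that paper: guessing a friend for selected agents, using directed friendship cycles as indivisible weights, and refining a coalition along a spanning tree.

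Partitions into parts of prescribed sizes without isolated vertices were studied by Enomoto [5] under connectivity and degree assumptions. Deriving dichotomies for hereditary classes from Ramsey's theorem is an established approach [9,11]. To our knowledge, the list of graphs in Lemma 5 appears in Ramsey-type work of Sun [18]; we include a proof. The link between two-colorings and even directed cycles is classical [16,19].

## 2 Preliminaries

Let $A$ be a set of $n$ agents. Each agent $a$ has disjoint sets $\mathcal F_a,\mathcal E_a\subseteq A\setminus\{a\}$ of *friends* and *enemies*. The *friendship graph* $G^{\mathcal F}$ has an arc from each agent to each of its friends. The *enmity graph* $G^{\mathcal E}$ is defined likewise. An instance is *symmetric* if all these arcs are reciprocated, and we then regard both graphs as undirected. An agent $a$ is *friendless* if $\mathcal F_a=\emptyset$, and *peaceful* if it is isolated in $G^{\mathcal E}$.

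A friend-oriented agent prefers more friends and breaks ties in favor of fewer enemies. We use only the resulting description of individual rationality [15, Observation 1].

**Definition 1.** A coalition $C\subseteq A$ is *IR* if every member of $C$ who has an enemy in $C$ also has a friend in $C$. A partition $\pi=(\pi_1,\dots,\pi_k)$ of $A$ is IR if all its coalitions are.

In IR-FO-SCC we are given the relations, a number $k\le n$, and bounds $\operatorname{lb}(j)$ and $\operatorname{ub}(j)$ for $j\in[k]$. We ask whether there is a *solution*, that is, an IR partition with $\operatorname{lb}(j)\le|\pi_j|\le\operatorname{ub}(j)$ for all $j$. There are three special cases.

1. In IR-FO-FSC, $\operatorname{lb}=\operatorname{ub}$.
2. In IR-FO-BSC, these fixed sizes also differ by at most one.
3. In IR-FO-$k$, $\operatorname{lb}\equiv1$ and $\operatorname{ub}\equiv n$.

All four problems are in NP.

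For a graph or digraph, $\xi_i$ denotes the number of vertices of (out-)degree at least $i$. As above, a *hereditary* class is closed under deleting vertices **and adding isolated vertices**. A problem *on* a class $\mathcal H$ is its restriction to instances with $G^{\mathcal E}\in\mathcal H$. It is NP-complete on $\mathcal H$ if an NP-hardness reduction produces only such instances. We write $P_t$ and $C_t$ for the path and the cycle on $t$ vertices.

We reduce from SAT, Vertex Cover, and Set Splitting, all of which are NP-complete [8]. The last asks for a two-coloring of a ground set in which each of some given subsets receives both colors.

## 3 Few Agents with Several Enemies

Without symmetry, a bound on $\xi_1$ permits a direct algorithm. For fixed sizes, see also [15, Theorem 15].

**Proposition 1.** *IR-FO-SCC can be solved in $n^{2\xi_1+O(1)}$ time.*

*Proof.* For each agent with an enemy, guess its coalition. Also guess either a friend who joins it there, or that none of its enemies does. The guesses give every agent a list of permitted coalitions. Any assignment respecting the lists is IR, and every solution respects the lists of some guess. An assignment respecting both the lists and the size bounds is found by a flow computation. ∎

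With symmetry, we need not count the agents who have just one enemy.

**Theorem 1.** *Symmetric IR-FO-SCC can be solved in $n^{2\xi_2+O(1)}$ time.*

The difficulty is that a large coalition may have to contain many pairs of enemies. All these agents need friends there, and those friends may in turn bring new enmities. We first show that the number of such pairs can be controlled almost exactly.

### 3.1 Friendly Sets

Let $F$ be a graph with a family of pairwise disjoint *blocks*, each consisting of one or two vertices. A vertex set $K$ is *friendly* if $F[K]$ has no isolated vertex. In particular, the empty set is friendly. Let $f(K)$ count the blocks contained in $K$. The *spectrum* is the set of values of $f$ on friendly sets.

**Lemma 1.** *Let $M$ be the largest element of the spectrum. Either the spectrum consists of the even numbers $0,2,\dots,M$, or it contains every integer $c$ with $2\le c\le M-2$. It can be computed in polynomial time.*

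*Proof.* Delete the isolated vertices of $F$ and discard the blocks containing them. Call two components of $F$ *linked* if some block meets both. A *cluster* is a connected component of the resulting graph on the components of $F$. The spectrum of $F$ is the sumset of the spectra of its clusters.

We claim that the spectrum of a cluster with $m$ blocks misses at most one value of $\{0,\dots,m\}$, and that this value is $1$ or $m-1$. Both $0$ and $m$ are attained. Suppose that $c$ is missed.

Choose any component $Q$ of the cluster. Order the components by non-increasing link distance from $Q$. Then $Q$ comes last, and every other component is linked to a later one. Add the components in this order. Let $R$ be the one whose addition takes $f$ past $c$, and let $P$ be the union of the earlier ones.

Starting from any edge $xy$ of $R$, we can grow $P\cup\{x,y\}$ to $P\cup R$ through friendly sets, one vertex at a time. A vertex increases $f$ by at most one. Since $c$ is never attained,
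$$f(P)=c-1\quad\text{and}\quad f(P\cup\{x,y\})=c+1\quad\text{for every edge }xy\text{ of }R. \tag{1}$$
Hence every vertex of $R$ lies in a block whose other member, if any, belongs to $P$. Thus $R$ is linked to no later component, so $R=Q$ and $m=c-1+|Q|$.

This determines $c$. As $Q$ was arbitrary, it also shows that all components of the cluster have the same size and that every vertex lies in a block. If $Q$ is the only component, then $c=1$. If $|Q|=2$, then $c=m-1$.

Otherwise, let $z$ be a leaf of a spanning tree of another component, which has at least three vertices. Choose an edge $xy$ of $Q$ that contains the other member of the block of $z$, if that member lies in $Q$. By (1), the friendly set $(P\cup\{x,y\})\setminus\{z\}$ contains exactly $c$ blocks. This contradiction proves the claim.

If every cluster has spectrum $\{0\}$ or $\{0,2\}$, the first alternative of the lemma holds. Otherwise, some cluster with $m$ blocks has a spectrum containing an integer interval $[a,b]$ with $a<b$, $a\le2$, and $b\ge m-2$. The sumset of the other spectra runs from $0$ to $M-m$ in steps of at most two. Adding $[a,b]$ to it covers $[a,b+M-m]\supseteq[2,M-2]$.

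To compute the spectrum, it suffices to test the values $1$ and $m-1$ in each cluster. If $1$ is attained, it is attained by a union of at most two edges. If $m-1$ is attained, it is attained by deleting one vertex of the missing block and then all isolated vertices. ∎

### 3.2 The Algorithm

Throughout this subsection, the instance is symmetric.

**Definition 2.** A *seed* is a tuple $(W_1,\dots,W_k)$ of disjoint, possibly empty, IR coalitions with the following property. Every agent outside their union $W$ either has all its enemies, if any, in a single $W_j$, or has exactly one enemy, who is also outside $W$.

An agent of $W_j$ is *lonely* if it has no friend in $W_j$. An IR partition $\pi$ *extends* the seed if $W_j\subseteq\pi_j$ for all $j$ and no lonely agent has an enemy in its coalition of $\pi$.

Fix a seed. The components of $G^{\mathcal E}-W$ are *singles* and *pairs*, and we call them *units*. A single with an enemy in $W_j$ is *$j$-hostile*. All other units, including all pairs, are *$j$-free*. Define the capacity
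$$\kappa_j=|W_j|+\text{the number of $j$-free units}.$$

The *$j$-blocks* are the pairs and the $j$-hostile singles. Let $f_j(C)$ count the $j$-blocks contained in $C$, and let $d_j(C)$ count the $j$-free units disjoint from $C$. Counting unit by unit gives
$$|C|=\kappa_j+f_j(C)-d_j(C)\qquad\text{whenever }C\cap W=W_j. \tag{2}$$

Let $V_j$ consist of $W_j$ and those agents outside $W$ who are not enemies of a lonely agent of $W_j$. Let $\mathcal S_j$ be the spectrum of $G^{\mathcal F}[V_j]$ with respect to the $j$-blocks inside $V_j$.

**Lemma 2.** *Let $K\subseteq V_j$ be friendly. Choose some $j$-free units disjoint from $K$, and form $C$ by adding one agent from each of them to $W_j\cup K$. Then $C$ is IR, $C\subseteq V_j$, and $f_j(C)=f_j(K)$.*

*Proof.* The added agents have no enemy in $W_j$ and complete no $j$-block. This gives the last two statements.

An agent of $C\setminus W$ with an enemy in $C$ lies in a $j$-block inside $C$. That block lies inside $K$, so the agent has a friend in $C$. A lonely agent of $W_j$ has no enemy in $V_j$, and the other agents of $W_j$ have a friend in $W_j$. ∎

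Let $s=(s_1,\dots,s_k)$ be an integer vector with sum $n$. The seed *certifies* $s$ if $s_i\ge|W_i|$ for all $i$ and one of the following holds:

- **(A)** $s_j\le\kappa_j$ for every $j$;
- **(B)** $s_j-\kappa_j\in\mathcal S_j$ for some $j$.

**Lemma 3.** *If a seed certifies $s$, then there is an IR partition with coalition sizes $s$.*

*Proof.* In case (A), consider the flow problem in which each unit $U$ supplies $|U|$ and coalition $j$ demands $s_j-|W_j|$. An arc of capacity one leads from $U$ to $j$ whenever $U$ is $j$-free. By the max-flow min-cut theorem, the demands can be met if, for every $J\subseteq[k]$,
$$\sum_{j\in J}(s_j-|W_j|)\le\sum_U\min\bigl\{|U|,\ |\{j\in J:U\text{ is $j$-free}\}|\bigr\}.$$
For $|J|=1$, this is (A). For $|J|\ge2$, the right-hand side is the total demand $n-|W|$, because a single is $j$-hostile for at most one $j$. An integral flow places all agents outside $W$ without creating a new enmity inside any coalition. The result is IR.

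In case (B), take a friendly $K\subseteq V_j$ with $f_j(K)=s_j-\kappa_j$. Apply Lemma 2 with all $j$-free units disjoint from $K$. By (2), this yields an IR coalition $C$ of size $s_j$. Every agent outside $C\cup W$ has all its enemies in $C$. These agents can therefore be distributed arbitrarily to bring each $W_i$, $i\ne j$, up to size $s_i$. ∎

The converse holds after a bounded enlargement of the seed.

**Lemma 4.** *If $\pi$ extends a seed, then its size vector $s$ is certified by a seed obtained by adding at most 16 agents.*

*Proof.* If (A) holds, we are done. Otherwise, fix $j$ with $c:=s_j-\kappa_j\ge1$, and put $d=d_j(\pi_j)$. By (2), $f_j(\pi_j)=c+d$. We consider two spectra.

- Let $\mathcal S$ be the spectrum of $G^{\mathcal F}[\pi_j]$ with the $j$-blocks inside $\pi_j$. Every agent in such a block has an enemy, and hence a friend, in $\pi_j$. So $\max\mathcal S=c+d$.
- Let $F'$ be the disjoint union of the graphs $G^{\mathcal F}[\pi_i]$ for $i\ne j$. Attach a private dummy neighbor to each of its agents who has no enemy in its own coalition. As blocks, take the $d$ $j$-free units disjoint from $\pi_j$, and let $\mathcal T$ be the spectrum. Since $\pi$ is IR, $F'$ has no isolated vertex. So $\max\mathcal T=d$.

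We claim that some $e\le4$ satisfies $e\in\mathcal T$ and $c+e\in\mathcal S$. If $d\le4$, take $e=d$. If $d\ge5$, then $2\in\mathcal T$ by Lemma 1, so $e=2$ works unless $c+2\notin\mathcal S$. In that case, Lemma 1 shows that $\mathcal S$ consists of the even numbers up to $c+d$. Then $c$ and $d$ are both odd. Hence $3\in\mathcal T$ by Lemma 1, and $c+3\in\mathcal S$. This proves the claim.

Choose a friendly $K\subseteq\pi_j$ with $f_j(K)=c+e$. As $\pi$ extends the seed, $K\subseteq V_j$. Next, choose a friendly set of $F'$ containing exactly $e$ blocks. Keep only the members of these blocks and one neighbor of each within the set. What remains is friendly, contains exactly $e$ blocks, and has at most 16 vertices. Let $Z$ be its set of non-dummy vertices.

Put $W'_i=W_i\cup(Z\cap\pi_i)$ for all $i$, so that $W'_j=W_j$. Each $W'_i$ is IR. Indeed, a member of $W_i$ with an enemy in $\pi_i$ is not lonely. A member of $Z\cap\pi_i$ with an enemy in $\pi_i$ has no dummy neighbor, so it has a friend in $Z\cap\pi_i$. The condition on outside agents in Definition 2 is preserved. Thus $(W'_1,\dots,W'_k)$ is a seed, and $|W'_i|\le s_i$ for all $i$.

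Now apply Lemma 2 to the original seed and $K$. Add an agent outside $Z$ from every $j$-free unit that is disjoint from $K$ and not contained in $Z$. The resulting IR coalition $C\subseteq V_j$ misses exactly $e$ of the $j$-free units, so
$$|C|=\kappa_j+(c+e)-e=s_j.$$
Moreover, $C\cap W'=W'_j$, and every agent outside $C\cup W'$ has an enemy in $C$.

Use primes for quantities defined by the new seed. The properties just listed give $C\subseteq V'_j$ and $d'_j(C)=0$. By (2), $s_j-\kappa'_j=f'_j(C)$. The members of $C$ who have a friend in $C$ form a friendly set. Since $C$ is IR, this set contains every $j$-block of the new seed that lies inside $C$. Therefore $f'_j(C)\in\mathcal S'_j$, and (B) holds for the new seed. ∎

*Proof of Theorem 1.* Suppose that $\pi$ is a solution. Take every agent with at least two enemies, together with one friend from its coalition if it has one there. Group these agents as in $\pi$. By symmetry, the added friends are not lonely. A lonely agent thus has no friend, and hence no enemy, in its coalition of $\pi$. So we obtain a seed that $\pi$ extends.

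There are at most $(kn)^{\xi_2}$ seeds of this form. Enumerate them and all their enlargements by at most 16 agents. For each resulting seed, compute the spectra $\mathcal S_j$ by Lemma 1, and test whether it certifies a vector within the size bounds. For (A), and for each choice of $j$ and $s_j$ in (B), this only asks whether integers from $k$ given intervals can sum to $n$. Lemmas 3 and 4 prove correctness. ∎

### 3.3 A Lower Bound

Multicolored Independent Set asks whether a graph with vertex classes $X_1,\dots,X_p$ has an independent set containing one vertex from each class. It is W[1]-hard for the parameter $p$. Under ETH, it has no $g(p)\cdot n^{o(p)}$-time algorithm for any computable $g$ [2].

**Theorem 2.** *Symmetric IR-FO-FSC with $k=2$ is W[1]-hard parameterized by $\xi_2$. Under ETH, it cannot be solved in $g(\xi_2)\cdot n^{o(\xi_2)}$ time for any computable $g$.*

*Proof.* Take an instance of Multicolored Independent Set with $p\ge2$. Create a peaceful agent for each vertex and one more peaceful agent $y$. Add pairwise enemies $h_1,\dots,h_p$. Each $h_i$ is a friend of the vertices in $X_i$ and has $2p+1$ private friendless enemies. For every edge $e$, add enemies $a_e$ and $b_e$. The friends of $a_e$ are the ends of $e$, and the only friend of $b_e$ is $y$. The coalition sizes are $2p$ and $n-2p$. Note that $\xi_2=p$.

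The private enemies of $h_i$ all avoid its coalition, so $h_i$ lies in the small one. There it needs a friend from $X_i$. Hence the small coalition consists of $h_1,\dots,h_p$ and one vertex from each class. Such a partition is IR exactly when every $a_e$ has a friend in the large coalition, that is, when the chosen vertices are independent. ∎

## 4 Hereditary Classes of Enmity Graphs

We now prove that the two algorithms mark the boundary of tractability. Let $\mathcal H^{+}$ consist of the graphs obtained from members of $\mathcal H$ by adding at most one edge.

**Theorem 3.** *Let $\mathcal H$ be a hereditary class of digraphs. If $\xi_1$ is bounded on $\mathcal H$, then IR-FO-SCC is in P on $\mathcal H$. Otherwise, IR-FO-FSC is NP-complete on $\mathcal H$, even for $k=2$.*

**Theorem 4.** *Let $\mathcal H$ be a hereditary class of graphs. If $\xi_2$ is bounded on $\mathcal H$, then symmetric IR-FO-SCC is in P on $\mathcal H^+$. Otherwise, symmetric IR-FO-FSC is NP-complete on $\mathcal H^+$, even for $k=2$.*

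*In the second case, the hardness holds on $\mathcal H$ itself if $\mathcal H$ is closed under edge deletion, is closed under disjoint union, or omits some $K_{2,t}$.*

### 4.1 Unavoidable Patterns

A *pattern* is one of the following sequences, indexed by $t$. The seven undirected patterns are:

- the cliques $K_t$;
- the *windmills*, with $t$ triangles sharing one vertex;
- the *books*, with $t$ triangles sharing one edge;
- the disjoint unions $tK_3$;
- the disjoint unions $tP_3$;
- the *spiders*, with $t$ two-edge paths sharing one end;
- the bicliques $K_{2,t}$.

The six directed patterns are:

- complete digraphs and transitive tournaments;
- one-way and two-way *stars*, in which $t$ leaves have an arc to a center;
- one-way and two-way *matchings*, with $t$ disjoint arcs.

Here "two-way" means that all the reverse arcs are present too. Each member of a pattern is an induced subgraph of the next. A hereditary class containing infinitely many members therefore contains the whole pattern.

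**Lemma 5.** *A hereditary class of graphs with unbounded $\xi_2$ contains an undirected pattern.*

*Proof.* Suppose that the class omits some clique, some book, and some $K_{2,t}$. Apply Ramsey's theorem to the common neighborhood of two vertices. This gives a constant $r$ such that, throughout the class, any two vertices have fewer than $r$ common neighbors.

Take a member with very large $\xi_2$. For each vertex of degree at least two, form a triple from this *center* and two of its neighbors. A triple arises at most three times, so we obtain many distinct triples with distinct centers. By the sunflower lemma [6], many of them have the same pairwise intersection $Y$. Discard the at most two triples whose center lies in $Y$. If $|Y|=2$, all remaining centers are common neighbors of $Y$. Hence $|Y|\le1$.

Order the *petals*, that is, the triples with $Y$ removed, and order the vertices within each. If an edge joins two petals, color this pair of petals by the positions of the ends of one such edge, listing the earlier petal first. Otherwise, color the pair blank. Any $r+2$ petals whose pairs all have the same non-blank color yield two vertices with $r$ common neighbors. By Ramsey's theorem, many petals are therefore pairwise non-adjacent.

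At least half of their triples induce triangles, or at least half induce paths. For $Y=\emptyset$, this gives a large $tK_3$ or $tP_3$. For $|Y|=1$, it gives a large windmill or spider. ∎

**Lemma 6.** *A hereditary class of digraphs with unbounded $\xi_1$ contains a directed pattern.*

*Proof.* Suppose first that in-degrees are unbounded. By Ramsey's theorem, a large in-neighborhood contains a large complete digraph, transitive tournament, or independent set. In the last case, at least half of the independent set forms a one-way or a two-way star with its common out-neighbor.

Now suppose that all in-degrees are at most $d$. Choose an outgoing arc at each vertex that has one. Every vertex meets at most $d+1$ chosen arcs, so we find an arbitrarily large number $N$ of disjoint arcs. Their ends span at most $2dN$ arcs. By Turán's bound, at least $N/(4d+1)$ of the disjoint arcs are pairwise joined by no arc. At least half of these form a one-way or a two-way matching. ∎

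### 4.2 Hardness of the Patterns

Most reductions start from a Vertex Cover instance $(V,E,q)$ with $N=|V|$, $1\le q<N$, and $E\neq\emptyset$. We replace every edge by $2N$ parallel copies. From now on, $E$ denotes this multiset, so $m=|E|$ is even and $m\ge2N$. We may ask for a cover with exactly $q$ vertices.

Whenever a construction has *vertex agents* $v\in V$ and *edge agents* $a_e$ for $e\in E$, the friends of $a_e$ are exactly the two ends of $e$. Relations are mutual unless stated otherwise, and all unmentioned relations are neutral.

**Lemma 7.** *If a hereditary class contains a pattern other than the bicliques, then IR-FO-FSC with $k=2$ is NP-complete on it. For undirected patterns, this holds for symmetric instances.*

*Proof.* We treat the patterns in six groups.

**Cliques, complete digraphs, windmills, books, and transitive tournaments.** Each of these patterns has a member consisting of

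- an agent $r$ who regards all the others as enemies,
- $m$ agents who each have an enemy other than $r$, and
- $\varepsilon\in\{0,1\}$ further agents.

The further agent is the second end of the common edge of a book, or the sink of a tournament. Let $r$ be friendless, and let the $m$ agents be the edge agents. Add peaceful vertex agents, all of whom are friends of the further agent if it exists. The sizes are $m+\varepsilon+q$ and $N-q+1$.

The coalition without $r$ contains all $m+\varepsilon$ enemies of $r$, so it is the first one. It contains exactly $q$ vertex agents. The partition is IR exactly when these cover every edge.

**Disjoint triangles.** For each $e\in E$, create an enmity triangle on $a_e$, an agent $b_e$, and a friendless agent $r_e$. Add peaceful vertex agents and a peaceful agent $y$, who is the only friend of every $b_e$. The sizes are $2m+1+q$ and $m+N-q$.

Both $a_e$ and $b_e$ avoid $r_e$, so they are together and need friends. In particular, they are with $y$. The coalition of $y$ thus has at least $2m+1$ members, is the first one, and contains exactly $q$ vertex agents. Again, the partition is IR exactly when these form a cover.

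**Disjoint paths.** Give each vertex agent $v$ two private friendless enemies. Give each edge agent $a_e$ a private enemy $b_e$, whose only friend is a common peaceful agent $y$. Apart from $y$, the enmity graph is an induced subgraph of $(N+m)P_3$. The sizes are $1+2m+2N-q$ and $N+q$.

In a solution, the first coalition contains either $v$ or its two enemies, for each $v\in V$. Let $S$ be its set of vertex agents, and let $u$ be the number of edge copies not covered by $S$. For an uncovered $e$, this coalition cannot contain both $a_e$ and $b_e$. Its size is therefore at most $1+2m+2N-|S|-u$, which gives $|S|+u\le q$. As $u$ is a multiple of $2N$, we get $u=0$.

Conversely, let $S$ be a cover of size $q$. Put $V\setminus S$ and the enemies of $S$ into the second coalition. This gives a solution.

**An auxiliary digraph.** The next two groups use a digraph $R$ modeled on [15, Theorem 12]. It has a directed cycle of length $m+1$ for every $v\in V$. For every $e\in E$, it has a node with one arc into the cycle of each end of $e$. Put
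$$\rho=|V(R)|=N(m+1)+m,\qquad \sigma=q(m+1)+m<\rho.$$
Call $S\subseteq V(R)$ *sink-free* if each of its nodes has an out-neighbor in $S$. Such a set contains each cycle entirely or not at all. If $|S|=\sigma$, it must consist of $q$ cycles and all $m$ edge nodes. Hence a sink-free set of size $\sigma$ exists exactly when there is a cover of size $q$.

**Spiders.** Create a friendless center $c$ and an enmity path $c\,u_i\,w_i$ for every $i\in V(R)$. Give $c$ one more enemy $u_0$. This is an induced subgraph of a spider. Let $u_i$ and $w_j$ be friends for every arc $(i,j)$ of $R$, and let $u_0$ be a friend of every $w_i$. The sizes are $\rho+1+\sigma$ and $\rho+1-\sigma$.

The coalition without $c$ contains all $\rho+1$ enemies of $c$, so it is the first one. Its other members are the agents $w_i$ for $i$ in some set $S$ of size $\sigma$. The only enemies who share a coalition are $u_i$ and $w_i$ for $i\in S$. Each such $w_i$ has the friend $u_0$. So the partition is IR exactly when $S$ is sink-free.

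**Stars.** Take a center $c$ whose leaves are the nodes of $R$ and $\rho+3$ friendless agents. The arcs of $R$ are one-way friendships. For two-way stars, add a peaceful agent $y$ as the only friend of $c$, and put $\varepsilon=1$. Otherwise, put $\varepsilon=0$. The sizes are $\sigma+1+\varepsilon$ and $2\rho+3-\sigma$.

The coalition of $c$ contains no friendless leaf. It has at most $\rho+2$ members, so it is the first one. It contains a leaf, and hence contains $y$ if $y$ exists. It therefore has exactly $\sigma$ leaves. The partition is IR exactly when these form a sink-free set.

**Matchings.** We reduce from SAT with $\nu$ variables. For each variable $x$, create friendless agents $x$ and $\bar x$, where $x$ regards $\bar x$ as an enemy. For each clause, create agents $a$ and $b$, where $a$ regards $b$ as an enemy. For two-way matchings, reciprocate these enmities. Agent $a$ has one-way friendships toward the literals of its clause, and $b$ has a common peaceful agent $y$ as a friend. The sizes are $n-\nu$ and $\nu$.

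Opposite literals are separated, so the second coalition consists of exactly one literal of each variable. The partition is IR exactly when the literals in the first coalition satisfy every clause. ∎

Bicliques become hard when edges may be deleted.

**Lemma 8.** *Symmetric IR-FO-BSC with $k=2$ is NP-complete even if the enmity graph, apart from isolated vertices, is a subgraph of some $K_{2,t}$.*

*Proof.* Make all edge agents enemies of two agents $r$ and $c$. Give $c$ another $m+2q-N$ enemies, all friendless. Add peaceful vertex agents, all friends of $c$, and leave $r$ friendless. Both coalitions must have size $m+q+1$.

If $r$ and $c$ were together, only vertex agents could join them. This is impossible because $N+2<m+q+1$. Hence the coalition of $c$ consists of $c$, all edge agents, and exactly $q$ vertex agents. The partition is IR exactly when these form a cover. ∎

*Proof of Theorems 3 and 4.* Theorem 3 follows from Proposition 1 and Lemmas 6 and 7.

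For Theorem 4, adding an edge increases $\xi_2$ by at most two, so Theorem 1 gives the tractable case. If $\xi_2$ is unbounded, Lemmas 5 and 7 give hardness on $\mathcal H$ unless $\mathcal H$ contains every $K_{2,t}$. Suppose that it does. Then $\mathcal H^+$ is hereditary and contains all books, so Lemma 7 applies to it. If $\mathcal H$ is closed under edge deletion, Lemma 8 applies to $\mathcal H$. If $\mathcal H$ is closed under disjoint union, it contains every $tP_3$, and Lemma 7 applies again. ∎

As a consequence, $\xi_2$ is the most general useful parameter among those that behave like the usual width measures.

**Corollary 1.** *Let $\mu$ be a graph parameter that ignores isolated vertices and does not increase under vertex deletion. Suppose that its value after adding an edge is bounded by a function of its previous value. If $\xi_2$ is bounded by a function of $\mu$, then symmetric IR-FO-SCC is in P for every fixed value of $\mu(G^{\mathcal E})$. Otherwise, it is NP-complete under some fixed bound on $\mu(G^{\mathcal E})$.*

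*Proof.* Apply Theorem 4 to the classes $\{H:\mu(H)\le t\}$. ∎

### 4.3 The Exceptional Pattern

The extra edge in Theorem 4 cannot be avoided in general, unless P = NP.

**Proposition 2.** *Symmetric IR-FO-SCC is in P on the smallest hereditary class containing all $K_{2,t}$.*

*Proof.* By Theorem 1, we may assume that the enmities form some $K_{2,t}$. Let $\{r,c\}$ be its side of size two.

A solution with $r$ and $c$ together extends a seed consisting of them and at most two friends. Lemmas 3 and 4 handle this case. If one of them lies in a coalition with at most five members, guess and remove that coalition, and apply Theorem 1. We show that these two cases suffice.

Consider a solution with $r\in C$ and $c\in C'$, where $C\ne C'$ and both have at least six members. If $C$ contains no enemy of $r$, swap $c$ with a peaceful member of $C$. The same argument applies to $C'$. Otherwise, $r$ has a friend $y\in C$, and $c$ has a friend $y'\in C'$. We swap $c$ and $y'$ with two agents of $C\setminus\{r,y\}$. The members of $C$ without a friend in $C$ are peaceful, so it suffices that nobody remaining loses their last friend.

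Take a spanning forest of $G^{\mathcal F}[C]$ that contains the edge $ry$. If a tree without $r$ has exactly two vertices, use these. Otherwise, we may repeatedly remove a one-vertex tree, or a leaf other than $r$ and $y$ from a tree with at least three vertices. Since $|C\setminus\{r,y\}|\ge4$, at least two such removals are possible. ∎

## 5 Coalitions of Free or Balanced Size

The remaining two variants are trivial when the enmities form disjoint paths and $k\ge2$. One lists the agents path by path and deals them to the coalitions in round-robin order. Closing one path into a cycle makes them hard.

### 5.1 One Cycle of Enmities

**Theorem 5.** *Symmetric IR-FO-$k$ and IR-FO-BSC are NP-complete for $k=2$, even if the enmities form a single cycle whose length exceeds any given constant.*

*Proof.* Take an instance of Set Splitting, and make its elements peaceful agents. List pairs $(S_i,\varepsilon_i)$ for $i\in\mathbb Z_J$ so that every given set occurs with both $\varepsilon_i=0$ and $\varepsilon_i=1$. By repeating pairs, make $J$ odd and as large as required. Let $\delta_i=(\varepsilon_i+\varepsilon_{i+1})\bmod2$.

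The enmity cycle consists of edges $a_ib_i$ and of paths with $6+\delta_i$ edges from $b_i$ to $a_{i+1}$. Its length is odd, since $\sum_i\delta_i$ is even. On the path starting at $b_{i+1}$, let $t_i$ be the agent at distance $2+\delta_i$ from $b_{i+1}$. Let $a_i$ be a friend of $t_i$, and let $b_i$ be a friend of the elements of $S_i$. There are no other friendships.

Consider an IR partition, written as a coloring with colors $0$ and $1$. Every path edge has a friendless end, so the paths are properly colored. As the cycle is odd, some edge $a_ib_i$ is monochromatic. By exchanging the colors, assume that its color is $\varepsilon_i$.

Then $t_i$, the only friend of $a_i$, has color $\varepsilon_i$ too. By our choice of distances, both $a_{i+1}$ and $b_{i+1}$ have color $\varepsilon_{i+1}$. By induction, every $a_ib_i$ is monochromatic of color $\varepsilon_i$. Each $b_i$ needs a friend, so $S_i$ has an element of color $\varepsilon_i$. Thus every set is split.

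Conversely, given a splitting, color $a_i$ and $b_i$ with $\varepsilon_i$ and alternate along the paths. The result is IR and uses both colors. For IR-FO-BSC, double the number of agents by adding peaceful friendless ones, who can fill both coalitions to equal size. ∎

This rules out an analogue of Theorems 3 and 4 for these variants.

**Theorem 6.** *Assume P ≠ NP. Consider IR-FO-$k$ or IR-FO-BSC, with either symmetric or arbitrary friendships. There is a polynomial-time recognizable hereditary class of undirected enmity graphs, closed under edge deletion, on which the problem is neither in P nor NP-complete.*

*Proof.* For $\Lambda\subseteq\mathbb N$, let $\mathcal H_\Lambda$ consist of all disjoint unions of paths and all cycles with length in $\Lambda$, with any number of isolated vertices added. Let $L_\Lambda$ be the set of yes-instances on $\mathcal H_\Lambda$. If $\Lambda$ is finite, then $L_\Lambda\in\mathrm P$ by Proposition 1 and the round-robin argument. If $\Lambda$ is cofinite, then $L_\Lambda$ is NP-complete by Theorem 5.

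We use Ladner's delayed diagonalization [10]. Enumerate the clocked polynomial-time machines as $M_0,M_1,\dots$. Let $\Lambda=\{\ell:g(\ell)\text{ is even}\}$, where $g(0)=0$. To define $g(\ell+1)$, run $\ell$ steps of an exhaustive search for an input showing that

- $M_i$ does not decide $L_\Lambda$, if $g(\ell)=2i$;
- $M_i$ does not reduce SAT to $L_\Lambda$, if $g(\ell)=2i+1$.

The search meets only cycles of length at most $\ell$, so it uses only known values of $g$. Put $g(\ell+1)=g(\ell)+1$ if it succeeds, and $g(\ell+1)=g(\ell)$ otherwise. Then $g(\ell)$ is computable in time polynomial in $\ell$.

If $g$ stabilized at $2i$, then $M_i$ would decide an NP-complete language. If it stabilized at $2i+1$, then $M_i$ would reduce SAT to a language in P. Hence $g$ is unbounded, and every machine fails at both tasks. ∎

### 5.2 Classes Closed under Disjoint Union

For symmetric IR-FO-$k$, closure under disjoint union restores a dichotomy. A graph is *trivially perfect* if it has no induced $P_4$ or $C_4$. Equivalently, there is a rooted forest on its vertices such that two vertices are adjacent exactly when one is an ancestor of the other [20]. The forest is found by repeatedly removing a universal vertex from each component.

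**Theorem 7.** *Let $\mathcal H$ be a hereditary class of graphs closed under disjoint union. Symmetric IR-FO-$k$ is in P on $\mathcal H$ if all its members are bipartite or all are trivially perfect. Otherwise, it is NP-complete on $\mathcal H$, even for $k=2$.*

*Proof.* As in [15, Theorem 8], an IR coalition with at least two members can be split into two IR coalitions. If its friendship graph is disconnected, split off a component. Otherwise, split off a leaf of a spanning tree. It therefore suffices to find an IR partition into *at most* $k$ coalitions. The case $k=1$ is checked directly, so bipartite enmity graphs are settled.

Let $G^{\mathcal E}$ be trivially perfect, with a forest as above. Define the *weight* of a clique as its number of friendless members, plus one if it has any other member. A solution can exist only if every clique has weight at most $k$. This can be checked on the root-to-leaf paths.

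The condition is also sufficient. Put all agents who have a friend into coalition $k$. By symmetry, each of them has a friend there. Put a friendless agent $a$ into coalition $i$, where $i$ counts the friendless agents on the path from its root to $a$, inclusive. Friendless enemies are then separated. If $i=k$ and $a$ had an enemy $b$ who is not friendless, that path together with $b$ would be a clique of weight $k+1$.

For hardness, note that $\mathcal H$ contains an odd cycle $C_\ell$ and one of $P_4$ and $C_4$. Take an instance of Set Splitting, with its elements as peaceful agents. Create an enmity path $z\,r\,r'\,z'$, adding the edge $zz'$ if we use $C_4$. The agents $r$ and $r'$ are friendless, so $z$ and $z'$ must be separated.

For every given set $S$ and each $x\in\{z,z'\}$, add a copy of $C_\ell$ with two consecutive agents $a$ and $b$. The only friend of $a$ is $x$, the friends of $b$ are the elements of $S$, and the rest of the cycle is friendless. Every edge of the cycle except $ab$ must run between the coalitions, so $a$ and $b$ are together. The cycle can therefore be placed in an IR way exactly when the coalition of $x$ meets $S$. Hence a solution exists exactly when all sets can be split. ∎

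### 5.3 One Enemy per Agent without Symmetry

Theorem 14(a) of [15] states that IR-FO-$k$ is NP-complete for $k=2$ with enmity vertex cover number two and at most one enemy per agent. Its reduction relies on two guard agents who inherit many enemies from an earlier construction. It establishes the vertex cover bound, but the bound on the number of enemies cannot hold unless P = NP.

We use the theorem of Robertson, Seymour, and Thomas [14] and McCuaig [12] that one can decide in polynomial time whether a digraph has a directed cycle of even length.

**Theorem 8.** *If every agent has at most one enemy, then IR-FO-$k$ is in P, even for asymmetric relations.*

*Proof.* The case $k=1$ is immediate. Every subgraph of $G^{\mathcal E}$ has at most as many arcs as vertices, so the underlying graph is 3-colorable. Hence the answer is yes for $3\le k\le n$. Let $k=2$.

Form a signed digraph $D$ on $A$. Each agent has a negative arc to its enemy and positive arcs to its friends. An agent without an enemy also has a positive loop. A two-coloring *satisfies* a positive arc if its ends have equal colors, and a negative arc if they differ. Call the coloring *good* if every vertex has a satisfied outgoing arc. The solutions are exactly the non-constant good colorings of $D$.

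A signed digraph has a good coloring exactly when each strong component without outgoing arcs contains a directed cycle with an even number of negative arcs. For necessity, follow satisfied arcs within the component until a cycle closes. For sufficiency, choose one such cycle in each of these components and satisfy its arcs. Then color the other vertices in order of increasing distance to the chosen cycles. After subdividing every positive arc once, this condition can be tested by the even cycle algorithm.

It remains to exclude constant colorings. If some agent has no positive outgoing arc, no constant coloring is good, and we are done. Otherwise, choose one positive outgoing arc for each agent.

- If some agent receives no chosen arc from another agent, it can form a singleton, with everyone else together.
- If the chosen arcs form at least two disjoint cycles covering $A$, one cycle and its complement form a solution.
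- Otherwise, they form a Hamiltonian cycle. If $D$ has any other positive arc, choosing it at its tail leads to one of the previous cases.

We are left with the case that the positive arcs are exactly a Hamiltonian cycle $Z$. A non-constant good coloring violates some arc $e$ of $Z$, so it is good for $D-e$. Conversely, a good coloring of $D-e$ satisfies the negative arc at the tail of $e$, so it is non-constant. We test $D-e$ for each of the $n$ arcs of $Z$. ∎

The even cycle problem is itself a special case of Theorem 8. Let $R$ be a loopless strongly connected digraph with at least two vertices. For each vertex $v$, create an agent $v$ and a friendless agent $\bar v$ whose only enemy is $v$. Let the enemy of $v$ be one of its out-neighbors, and let its friends be the agents $\bar w$ for its other out-neighbors $w$. A solution for $k=2$ corresponds to a coloring of $R$ in which every vertex has an out-neighbor of the opposite color. By the characterization above, one exists exactly when $R$ has an even directed cycle.

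## 6 Conclusion

For fixed or bounded coalition sizes, tractability on hereditary classes of enmity graphs is decided by a count. Without symmetry, only boundedly many agents may have an enemy. With symmetry, only boundedly many may have two, apart from exceptions that a single extra enmity destroys. When sizes are free or balanced, no such classification covers all hereditary classes, unless P = NP.

Three questions remain. The first is to classify the exceptional classes of Theorem 4 without the extra edge; these contain all $K_{2,t}$ and no other pattern. The second is to extend Theorem 7 to asymmetric relations, where the tractable side must include the even cycle problem. The third is to classify games in which friendships are mutual but enmities need not be.
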